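# Linear summaries of multivariate and functional covariates and conditional copulas

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the conditional copulas given all linear summaries of a covariate determine the conditional copula given the covariate itself, when the conditional margins are continuous but unknown. For a covariate in $\mathbb R^d$, $d\ge2$, with a density bounded away from zero on some ball, scalar summaries do not suffice. Moreover, the conditional Kendall's tau and Spearman's rho are not determined by their values given fewer than $d$ summaries at a time.

Functional covariates behave better. Let the covariate be an infinite series whose standardized coefficients are independent with a common density. If this density is not normal and has an exponential moment, scalar summaries determine the conditional copula. For normal and non-normal densities alike, Kendall's tau is determined by its values given pairs of summaries, and Spearman's rho by its values given triples. These two numbers are optimal when the density is bounded away from zero on an interval. For Gaussian functional covariates we show that scalar summaries identify conditional independence; for other copulas the question remains open.

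**AMS 2000 subject classifications:** Primary 62H05, 62H20; secondary 62E10.

**Keywords and phrases:** Conditional copula, Cramér–Wold theorem, functional covariates, identifiability, Kendall's tau, projections, Spearman's rho.

## 1. Introduction

Let $(\mathcal X,Y_1,Y_2)$ be a random triple, with $Y_1,Y_2$ real and $\mathcal X$ distributed according to a law $\mu$ on a separable Banach space $\mathcal E$. Write $H_\chi$ for the distribution function of $(Y_1,Y_2)$ given $\mathcal X=\chi$, and $F_\chi,G_\chi$ for its margins. We call the family $(H_\chi)$ a *model*. The margins are always assumed continuous, so there is a unique conditional copula $C_\chi$ with
$$H_\chi(x,y)=C_\chi\big(F_\chi(x),G_\chi(y)\big).$$

Kernel estimators of $C_\chi$ were studied for a real covariate by Gijbels et al. (2011) [9] and Veraverbeke et al. (2011) [18], and for multivariate and functional covariates by Gijbels et al. (2012) [8]. In the functional case the rates can be logarithmic. The authors of [8] therefore point to semi-metrics based on projections, and in their Section 5.2.2 they try replacing the curve by a real-valued summary. In their Model B neither of two summaries reproduces the conditional Kendall's tau, although the copula parameter is a function of one of them. A single summary can thus mislead. We ask what all the summaries together reveal.

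A *$q$-summary* is a vector $S=(\ell_1(\mathcal X),\dots,\ell_q(\mathcal X))$, where the $\ell_i$ are continuous linear functionals, possibly zero or linearly dependent. It is *scalar* if $q=1$. Let $C_S$ be the copula of $(Y_1,Y_2)$ given $S$, and let $\tau(S)$ and $\rho(S)$ be its Kendall's tau and Spearman's rho. These are the quantities one estimates when smoothing over $S$ only. A star marks a second model with the same covariate law. Our question is whether
$$C_S=C_S^*\ \text{ a.s. for every $q$-summary } S\qquad\text{implies}\qquad C_{\mathcal X}=C^*_{\mathcal X}\ \text{ a.s.},\tag{1}$$
and likewise for $\tau$ and $\rho$.

For conditional means and conditional distribution functions, $q=1$ suffices by the Fourier argument of Cramér and Wold (1936) [3]. This fact underlies the specification tests of Bierens (1982) [1] and Escanciano (2006) [6] and, for functional covariates, of Cuesta-Albertos et al. (2019) [4, Proposition 2.1]. The argument needs linearity. Here $C_S$ is the copula of the mixture $\mathrm E(H_{\mathcal X}\mid S)$, which differs from the mixture of the copulas; see Derumigny and Fermanian (2017) [5]. The margins are also discarded separately for each summary and each of its values.

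Fermanian and Lopez (2018) [7] and Nagler et al. (2025) [15] reduce the dimension in the copula, but condition the margins on the whole covariate. Thams and Lundborg (2026) [17] compare conditional dependence given a covariate and given a fixed embedding of it. We know of no earlier result on (1).

The answer turns out to be more favourable for curves than for vectors. Section 2 gives counterexamples for every covariate in $\mathbb R^d$, $d\ge2$, whose density is bounded away from zero on a ball. Section 3 proves (1) with $q=1$ for infinite series with i.i.d. non-normal coefficients that have a density and an exponential moment. Section 4 shows, for such series and also for Gaussian ones, that $q=2$ suffices for Kendall's tau and $q=3$ for Spearman's rho. Section 5 discusses the limits of these results. Proofs are in the Appendix.

## 2. Multivariate covariate – $\mathcal E=\mathbb R^d$

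Write $\mathbf X$ for the covariate. The only condition we need holds whenever its density is continuous and positive at some point.

**Theorem 1.** *Let $d\ge2$, and let $\mathbf X$ have a density bounded away from zero on an open ball $B$.*

*(i) There are two models with $C_S=C_S^*$ a.s. for every scalar summary, but $C_{\mathbf x}\ne C^*_{\mathbf x}$ for almost every $\mathbf x\in B$.*

*(ii) Let $\sigma_0,\dots,\sigma_d\in\{-1,0,1\}$. There is a model with the following property. For every summary $S=L\mathbf X$ with $L$ of rank $r$, almost surely $\tau(S)$ has sign $\sigma_r$ if $S\in L(B)$, and is zero otherwise. The same statement holds for $\rho$.*

In particular, Kendall's tau can vanish given every summary of rank less than $d$ and be positive on $B$ given $\mathbf X$. It can also change sign each time a summary is added, whichever summaries are used.

## 3. Functional covariate $\mathcal X$

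### 3.1. Notation and regularity conditions

We use the following conditions on the covariate law.

**(F1)** There are $e_0,e_1,\ldots\in\mathcal E$, continuous affine functionals $\xi_1,\xi_2,\dots$ (the *scores*) and a probability measure $\mu_0$ with $\mu\ll\mu_0$ such that, under $\mu_0$,
$$\chi=e_0+\sum_{j\ge1}\xi_j(\chi)e_j\quad\text{a.s.},$$
and the scores are independent with a common density $f_0$ of mean zero and variance one.

**(F2)** The density $f_0$ has moments of all orders and is not normal.

**(F3)** For each $j$ there is $\varepsilon>0$ with $\mathrm E\exp(\varepsilon|\xi_j(\mathcal X)|)<\infty$.

**(F4)** We have $\mu=\mu_0$, and $f_0$ is bounded away from zero on some open interval.

We write $\xi^{(N)}=(\xi_1,\dots,\xi_N)^{\mathsf T}$. Karhunen–Loève series with infinitely many i.i.d. standardized uniform or Laplace coefficients satisfy all four conditions. Every Gaussian law with infinite-dimensional support satisfies (F1), (F3) and (F4); see Bogachev (1998) [2, Section 3.5]. Since only $\mu\ll\mu_0$ is required, (F1) allows dependent scores.

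### 3.2. Results for the conditional copula

**Theorem 2.** *Assume (F1)–(F3). If two models satisfy $C_S=C^*_S$ a.s. for every scalar summary $S$, then $C_{\mathcal X}=C^*_{\mathcal X}$ a.s.*

No smoothness in $\chi$ is assumed, and the conditional copulas may be singular.

The contrast with Theorem 1 has a simple origin. Scores of high index are asymptotically independent of the responses, so a summary can use them as added noise. Conditioning on a noisy summary amounts to reweighting the covariate law, and a vector covariate has no such supply of noise. If $f_0$ is not normal, the available weights are rich enough to determine the copula under every reweighting by a function of one finite combination of scores. Appendix C shows that these copulas determine $C_{\mathcal X}$.

### 3.3. Results for conditional independence

For the independence copula $\Pi$, condition (F2) can be dropped and the conclusion is stronger.

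**Theorem 3.** *Assume (F1) and (F3). Then $C_S=\Pi$ a.s. for every scalar summary if and only if $Y_1$ is independent of $(\mathcal X,Y_2)$ or $Y_2$ is independent of $(\mathcal X,Y_1)$. In either case $C_{\mathcal X}=\Pi$ a.s.*

**Remark 1.** Under these conditions, if both responses depend on the covariate, then some scalar summary shows conditional dependence, even when $C_{\mathcal X}=\Pi$. Testing independence given each projection therefore tests a much smaller hypothesis than independence given the curve.

## 4. Conditional association measures

A *rank functional of degree $k$* is a map $\theta(H)=\int\psi\,dH^{\otimes k}$, where $\psi$ is a symmetric function of $k$ points of the plane that depends only on their orderings in the two coordinates. It is a function of the copula of $H$. Kendall's tau has degree 2 and Spearman's rho has degree 3. We write $\theta(\chi)$ and $\theta(S)$ for the conditional versions.

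**Theorem 4.** *Assume (F1).*

*(i) Let $\theta$ be a rank functional of degree $k$. If $\theta(S)=\theta^*(S)$ a.s. for every $k$-summary, then $\theta(\mathcal X)=\theta^*(\mathcal X)$ a.s.*

*(ii) Assume also (F4), and let $(\theta,k)$ be $(\tau,2)$ or $(\rho,3)$. There is a model with $\theta(S)=0$ a.s. for every $(k-1)$-summary and $\mathrm P(\theta(\mathcal X)\ne0)>0$.*

Thus, under (F1) and (F4), Kendall's tau needs exactly two summaries at a time and Spearman's rho exactly three, whereas in Theorem 1 both need $d$. The counterexamples for $\tau$ have margins free of the covariate, so the marginal adjustment used in [8] does not remove them.

**Corollary 1.** *Assume (F1), and let the conditional copulas given $\mathcal X$ of both models lie in one family whose members are distinguished by Kendall's tau, such as the Frank family. If $\tau(S)=\tau^*(S)$ a.s. for every 2-summary, then $C_{\mathcal X}=C^*_{\mathcal X}$ a.s.*

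For Gaussian covariates we can say what survives with one summary too few. Call a model *continuous* if $\chi\mapsto H_\chi$ is weakly continuous.

**Theorem 5.** *Let $\mathcal X$ be centred Gaussian with infinite-dimensional support, and let $(\theta,k)$ be $(\tau,2)$ or $(\rho,3)$.*

*(i) If two continuous models satisfy $\theta(S)=\theta^*(S)$ a.s. for every $(k-1)$-summary, then*
$$\mathrm E\,\theta(\mathcal X/\sqrt k)=\mathrm E\,\theta^*(\mathcal X/\sqrt k).$$

*(ii) Let $N\ge k$, and let $\delta\in C_c^\infty(\mathbb R^N)$ satisfy $\mathrm E\,\delta(\xi^{(N)}/\sqrt k)=0$. There is a continuous model with $\theta(S)=0$ a.s. for every $(k-1)$-summary and $\theta(\chi)=c\,\delta(\xi^{(N)}(\chi))$ for some $c>0$.*

Here $\theta(\mathcal X/\sqrt k)$ is the function $\chi\mapsto\theta(\chi)$ evaluated at the shrunken curve. So the taus given scalar summaries fix one weighted mean of the conditional tau. Among continuous models whose conditional tau is constant, they fix that constant.

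## 5. Further discussion

These are identification results. They use all summaries of a given dimension, and they give no rate for recovering $C_\chi$ from estimates of $C_S$.

Infinite dimension alone cannot replace (F1) in Theorem 4. Let $\mathcal X=\mathcal Z/\sqrt W$, where $\mathcal Z$ is centred Gaussian with infinite-dimensional support and $W$ is an independent gamma variable with shape $a$. By the law of large numbers, $W$ is a function of $\mathcal X$. Given a summary whose law spans $r$ dimensions, $W$ is gamma with shape $a+r/2$, so
$$|\mathrm E(W^{\mathrm i\omega}\mid S)|^2=|\Gamma(a+r/2+\mathrm i\omega)|^2/\Gamma(a+r/2)^2 .$$
By Stirling's formula, these functions of $\omega$ for $r=0,\dots,q$ and the constant function are linearly independent. The proof of Theorem 1(ii) then gives, for any $q$, a model with $\tau(S)=0$ for all $q$-summaries and $\tau(\mathcal X)$ a positive constant.

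We have not settled whether Theorem 2 holds for Gaussian covariates. The noise in the summaries is then always normal, and our argument yields only Theorem 3 and Corollary 1 for the copula itself.

## Appendix A: Multivariate covariate

The first lemma holds for any $\mathcal E$.

**Lemma 1.** *Let $g=(g_1,\dots,g_n)$ be bounded Borel functions on $\mathcal E$, and let $P$ be a homogeneous polynomial of degree 2. There are a model and $c>0$ such that*
$$\tau(S)=c\,P\big(\mathrm E(g(\mathcal X)\mid S)\big)$$
*for every summary $S$ and for $S=\mathcal X$. The same holds for $\rho$ with degree 3. The model is continuous if $g$ is, and in the case of $\tau$ its margins are uniform.*

*Proof.* Write $P(g)=\sum_i\alpha_i\beta_i$, respectively $\sum_i\alpha_i\beta_i\gamma_i$, where the factors are linear forms in $g$. Take smooth functions $s_i$ with disjoint compact supports in $(0,1)$, such that $\int s_i=0$ and $\int (s_i')^2=1$.

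For $\tau$, put $H=xy+D$ on $[0,1]^2$, with
$$D=\varepsilon\sum_i\{\alpha_is_i(x)s_i(y)+\beta_is_i'(x)s_i'(y)\}.$$
Then $\tau=4\int H\,dH-1=8\iint D+4\iint D\,\partial_x\partial_yD=8\varepsilon^2\sum_i\alpha_i\beta_i$.

For $\rho$, put $H=xy+A(x)y+xB(y)+D$, with
$$A=\varepsilon\sum_i\alpha_is_i,\qquad B=\varepsilon\sum_i\beta_is_i,\qquad D=\varepsilon\sum_i\gamma_is_i'(x)s_i'(y).$$
Then
$$\rho=12\iint(H-FG)\,dF\,dG=12\iint(D-AB)(1+A')(1+B')=12\varepsilon^3\sum_i\alpha_i\beta_i\gamma_i .$$

For small $\varepsilon$ both functions $H$ have positive densities. They are affine in $g$, so conditioning on $S$ replaces $g$ by $\mathrm E(g\mid S)$. ∎

### A.1. Proof of Theorem 1

We may take $B$ to be the unit ball, and a summary of rank $r$ to be an orthogonal projection onto $r$ dimensions. Let $f$ and $f_S$ be the densities of $\mathbf X$ and $S$, with $f_S=1$ if $r=0$. Put $s=(1-|\mathbf X|^2)_+$, $\bar s=(1-|S|^2)_+$ and $j=d-r$. Integrating out $j$ coordinates gives, for $\operatorname{Re}\alpha>0$,
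$$\mathrm E\Big(\frac{s^\alpha}{f}\,\Big|\,S\Big)=c_j(\alpha)\,\frac{\bar s^{\,\alpha+j/2}}{f_S},\qquad c_j(\alpha)=\frac{\pi^{j/2}\,\Gamma(\alpha+1)}{\Gamma(\alpha+1+j/2)}.\tag{A1}$$
The functions $s^\alpha/f$, set to zero off $B$, are bounded.

*Part (ii).* As $\omega\to\infty$ we have $|c_j(1+\mathrm i\omega)|^2\sim\pi^j\omega^{-j}$, so these $d+1$ functions of $\omega$ are linearly independent. Hence there are real $\omega_n,\lambda_n$ with
$$\sum_{n=0}^d\lambda_n|c_j(1+\mathrm i\omega_n)|^2=\sigma_{d-j},\qquad j=0,\dots,d.$$
By (A1),
$$\sum_n\lambda_n\big|\mathrm E(s^{1+\mathrm i\omega_n}/f\mid S)\big|^2=\sigma_r\,\bar s^{\,2+j}/f_S^2 .$$
Apply Lemma 1 to the real and imaginary parts. For $\rho$, multiply the quadratic form by the constant function 1.

*Part (i).* Let $c=c_{d-1}$. For a polynomial $Q(t)=\sum_n q_nt^n$, put
$$h_Q=\frac{\varepsilon}{f}\sum_n\frac{q_ns^{n+1}}{c(n+1)}.$$
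For $r=1$, (A1) gives $\mathrm E(h_Q\mid S)=\varepsilon\,\bar s^{\,(d+1)/2}Q(\bar s)/f_S$.

Let $h_0,\dots,h_3$ correspond to $Q_0=1$, $Q_1=\varepsilon t$, $Q_2=\varepsilon(t^2-\lambda t)$ and $Q_3=Q_1Q_2$. Choose $\lambda$ so that $\bar s$ and $\bar s^2-\lambda\bar s$ are uncorrelated when $S$ has density proportional to $\bar s^{\,(d+1)/2}$. Then, for both $r=1$ and $r=0$,
$$\mathrm E(h_0\mid S)\,\mathrm E(h_3\mid S)=\mathrm E(h_1\mid S)\,\mathrm E(h_2\mid S).\tag{A2}$$

Let $e=1$ on $(0,\frac12)$ and $e=-1$ on $(\frac12,1)$. Given $\mathbf X$, let the responses have density
$$h_0+h_1e(x)+h_2e(y)+h_3e(x)e(y)\quad\text{on }(0,1)^2,$$
and density $1-h_0$ on $(1,2)^2$. This is a model for small $\varepsilon$. In the starred model replace $h_1,h_2,h_3$ by zero.

By (A2), the density given $S$ is a product on each of the two squares. So in both models $C_S$ is the ordinal sum of two copies of $\Pi$ with break point $\mathrm E(h_0\mid S)$.

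On $B$, however, $f^2(h_0h_3-h_1h_2)$ is a polynomial in $s$ with leading coefficient
$$\varepsilon^4\Big\{\frac1{c(1)c(4)}-\frac1{c(2)c(3)}\Big\}.$$
This is nonzero because $c(\alpha)\propto\int_0^1u^\alpha(1-u)^{(d-3)/2}du$ is strictly log-convex. Hence, for almost every $\mathbf x\in B$, the density on the first square is not a product, and $C_{\mathbf x}\neq C_{\mathbf x}^*$. ∎

## Appendix B: Functional covariate

For a bounded Borel function $w$ on $\mathcal E$, put $H_w=\mathrm E\{w(\mathcal X)H_{\mathcal X}\}$, with margins $F_w,G_w$. If $w>0$, let $C_w$ be the copula of $H_w/\mathrm Ew$.

For a rank functional $\theta$ of degree $k$, put
$$p(\chi_1,\dots,\chi_k)=\int\psi\,d\big(H_{\chi_1}\otimes\dots\otimes H_{\chi_k}-H^*_{\chi_1}\otimes\dots\otimes H^*_{\chi_k}\big).$$
With $\mathcal X_1,\dots,\mathcal X_k$ independent copies of $\mathcal X$,
$$\Delta(w):=\mathrm E\Big\{p(\mathcal X_1,\dots,\mathcal X_k)\prod_iw(\mathcal X_i)\Big\}=(\mathrm Ew)^k\{\theta(C_w)-\theta(C_w^*)\}.\tag{B1}$$
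Rank functionals are weakly continuous among laws with continuous margins, since ties have probability zero. The moments $\int u^jv^l\,dC$ are rank functionals of degree $j+l+1$, and they determine $C$.

**Lemma 2.** *Assume (F1), and let $\theta(S)=\theta^*(S)$ a.s. for every $q$-summary. Let $T=A\xi^{(N)}$, with $A$ a $q\times N$ matrix. Let $f$ be the joint density of $q$ independent copies of*
$$Z+c_1\zeta_1+\dots+c_R\zeta_R,\qquad R\ge0,$$
*where $Z$ is standard normal, the $\zeta_r$ have density $f_0$, and all are independent. Then $\Delta(w)=0$ for $w=f(s-T)$ and every $s\in\mathbb R^q$.*

*Proof.* Build a noise vector $\eta_n$ from distinct scores of index larger than $n$, using one score for each $\zeta_r$ and a normalized sum of $n$ scores for each $Z$. By Prokhorov (1952) [16], normalized sums of i.i.d. variables with a density and finite variance converge to the normal law in total variation. So the density $f_n$ of $\eta_n$ under $\mu_0$ tends to $f$ in $L^1$. Up to a constant shift, $S_n=T+\eta_n$ is a $q$-summary.

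For $\gamma\in L^1(\mu_0)$, let $r_n^\gamma$ be the density of the image of $\gamma\,d\mu_0$ under $S_n$, and put $r^\gamma(s)=\int\gamma f(s-T)\,d\mu_0$. If $\gamma$ depends on finitely many scores, independence gives, for large $n$,
$$\|r^\gamma_n-r^\gamma\|_1\le\|\gamma\|_1\|f_n-f\|_1\to0 .$$
Both maps are $L^1$ contractions in $\gamma$, so $r_n^\gamma\to r^\gamma$ in $L^1$ for all $\gamma$.

Take for $\gamma$ the density $d\mu/d\mu_0$ and its products with $H_\chi(x,y)$ and $H^*_\chi(x,y)$, for rational $x,y$. Along a subsequence, all these densities converge almost everywhere. As $f>0$, for almost every $s$ the conditional laws of the responses given $S_n=s$ converge weakly to $H_w/\mathrm Ew$ and $H_w^*/\mathrm Ew$. Hence $\Delta(w)=0$ for almost every $s$, and by continuity for every $s$. ∎

### B.1. Proof of Theorem 2

Let $\theta$ be a moment of the copula, of degree $k$, and let $T$ be a finite linear combination of scores. Define a symmetric signed measure on $\mathbb R^k$ by
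$$\nu(\cdot)=\mathrm E\big[p(\mathcal X_1,\dots,\mathcal X_k)\,\mathbb I\{(T(\mathcal X_1),\dots,T(\mathcal X_k))\in\cdot\}\big].$$
We show that $\nu=0$. Let $\varphi$ be the characteristic function of $f_0$, and put $\Phi_c(\omega)=\prod_{i\le k}\varphi(c\omega_i)$. Lemma 2 and Fourier inversion give
$$\int_{\mathbb R^k}\hat\nu(\omega)\,e^{-|\omega|^2/2}\,e^{-\mathrm is\sum_i\omega_i}\prod_{r\le R}\Phi_{c_r}(\omega)\,d\omega=0$$
for all $s,R,c_1,\dots,c_R$. The bounded functions $e^{-\mathrm is\sum\omega_i}\prod_r\Phi_{c_r}$ form a class that contains 1 and is closed under products and conjugation. By the monotone class theorem, the measure $\hat\nu(\omega)e^{-|\omega|^2/2}d\omega$ vanishes on the $\sigma$-field $\mathcal A$ that they generate.

The sum $\sum_i\omega_i$ is $\mathcal A$-measurable. Differentiating $\log\Phi_c$ at $c=0$ shows that $\sum_i\omega_i^n$ is also $\mathcal A$-measurable whenever the $n$th cumulant of $f_0$ is nonzero. There are infinitely many such $n$, because a nondegenerate law with all moments and only finitely many nonzero cumulants is normal. This is the theorem of Marcinkiewicz (1939) [14], from whom the following use of power sums is also borrowed.

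Discard the null set on which two of the $|\omega_i|$, or two of the $2^k$ sums $\sum\pm\omega_i$, coincide. Infinitely many odd power sums determine the $\omega_i$ successively, in decreasing order of modulus. Infinitely many even ones determine the moduli, and then $\sum\omega_i$ determines the signs. In either case the available sums determine $\omega$ up to order.

An injective Borel map between standard Borel spaces has a Borel inverse on its image (Kechris, 1995 [12, Section 15.A]). Therefore every symmetric Borel set agrees, up to a null set, with a member of $\mathcal A$. Since $\hat\nu$ is symmetric, it vanishes.

By (B1), $C_w=C_w^*$ for every bounded positive function $w$ of $T$. Proposition 1 in Appendix C completes the proof. ∎

### B.2. Proof of Theorem 3

Sufficiency is clear. For necessity, fix $T=t^{\mathsf T}\xi^{(N)}$. Lemma 2, with independent responses as the starred model, gives $C_w=\Pi$ for $w=\exp\{-(s-cT)^2/2\}$ and all $s,c$.

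Put $A=\mathbb I\{Y_1\le x\}$ and $B=\mathbb I\{Y_2\le y\}$, and let primes denote an independent copy. Then
$$\mathrm E\big[(A-A')(B-B')\exp\{sc(T+T')-c^2(T^2+T'^2)/2\}\big]=0 .$$
The two sums in the exponent determine the unordered pair $\{T,T'\}$. Uniqueness of Laplace transforms and symmetry therefore give $\mathrm E\{(A-A')(B-B')\mid T,T'\}=0$.

Let $\alpha,\beta$ be the centred versions of $\mathrm E(A\mid T)$ and $\mathrm E(B\mid T)$. Centring the last identity in $T$ and in $T'$ leaves $\alpha\beta'+\alpha'\beta=0$. The second moment of this expression is $2\,\mathrm E\alpha^2\,\mathrm E\beta^2+2(\mathrm E\alpha\beta)^2$, so $\alpha=0$ or $\beta=0$.

As $x,y$ are arbitrary, one of the responses is independent of $T$. By conditional independence given $T$, that response is independent of $T$ and the other response jointly.

These two alternatives define closed sets of vectors $t$ that cover $\mathbb R^N$, so one of them, say the first, has an interior point. By (F3), $\mathrm E\{(A-\mathrm EA)B\,e^{\mathrm it^{\mathsf T}\xi^{(N)}}\}$ is analytic in $t$, so it vanishes identically. Thus $Y_1$ is independent of $(\xi^{(N)},Y_2)$. One of the two alternatives occurs for infinitely many $N$, which proves the theorem. ∎

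### B.3. Proof of Theorem 4

Let $\mathbf z$ be the $N\times k$ matrix with columns $\xi^{(N)}(\mathcal X_i)$, and put $\nu(\cdot)=\mathrm E[p\,\mathbb I\{\mathbf z\in\cdot\}]$. Let $\bar\nu$ be the Haar average of $\nu$ under $\mathbf z\mapsto\mathbf zO$, where $O$ runs over the orthogonal $k\times k$ matrices fixing $\mathbf 1=(1,\dots,1)^{\mathsf T}$. Such averaging is classical for Wishart distributions; see James (1955) [11].

**Step 1 – A Fourier identity.** We claim that if $\theta(S)=\theta^*(S)$ a.s. for all $q$-summaries, then
$$\int e^{\mathrm i\operatorname{tr}(B\mathbf z)}\,d\bar\nu=0\quad\text{for every $k\times N$ matrix $B$ of rank at most }q.\tag{B2}$$
Write $B=B_1B_2$, with $B_2$ of size $q\times N$, and put $W=B_2\mathbf z$. Apply Lemma 2 with normal noise and $A=MB_2$, where $M$ is an invertible $q\times q$ matrix. This gives
$$\int\exp\{s^{\mathsf T}MW\mathbf 1-\tfrac12\operatorname{tr}(M^{\mathsf T}MWW^{\mathsf T})\}\,d\nu=0 .$$
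So the Laplace transform of the image of $\nu$ under $(W\mathbf 1,WW^{\mathsf T})$ converges absolutely and vanishes on an open set. This image is therefore zero.

Two matrices with the same $W\mathbf 1$ and $WW^{\mathsf T}$ differ by an orthogonal factor fixing $\mathbf 1$. Indeed, their rows, together with $\mathbf 1^{\mathsf T}$, have the same Gram matrix. Hence the Haar average of $e^{\mathrm i\operatorname{tr}(B_1WO)}$ is a bounded continuous function of $(W\mathbf 1,WW^{\mathsf T})$, and (B2) follows.

**Step 2 – Part (i).** For $q=k$, (B2) gives $\bar\nu=0$. The product of the weights $\exp\{-N^2|s-\xi^{(N)}(\mathcal X_i)|^2/2\}$ over $i\le k$ is invariant under $\mathbf z\mapsto\mathbf zO$. By (B1), the two models thus have the same value of $\theta$ given $\xi^{(N)}+Z_N/N$, where $Z_N$ is an independent standard normal vector.

For bounded $\gamma$ we have $\mathrm E\{\gamma(\mathcal X)\mid\xi^{(N)}+Z_N/N\}\to\gamma(\mathcal X)$ in $L^2$. To see this, approximate $\gamma$ by a bounded continuous function of finitely many scores. Along a subsequence, the conditional laws of the responses therefore converge weakly, almost surely, to $H_{\mathcal X}$ and $H^*_{\mathcal X}$. This proves (i).

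**Step 3 – Part (ii).** Let $I_0$ be the interval in (F4). Take $N\ge k$, a set $J$ of $k$ indices not exceeding $N$, and $\Psi\in C_c^\infty(I_0^N;\mathbb R^k)$. Let $D_J\Psi$ be the Jacobian matrix with respect to the variables in $J$, and define the bounded random matrix
$$\mathbf G=D_J\Psi(\xi^{(N)})\Big/\prod_{j\le N}f_0(\xi_j).\tag{B3}$$
For a $(k-1)$-summary $S=L\mathcal X$ there is $v\ne0$ with $L(\sum_{j\in J}v_je_j)=0$. Any bounded function of $S$ is constant when the scores in $J$ move in the direction $v$, while $\partial_v\Psi$ integrates to zero along such lines. By independence of the scores, $\mathrm E(\mathbf G\mid S)v=0$. Hence
$$\det\mathrm E(\mathbf G\mid S)=0.\tag{B4}$$
If $N=k$ and $\Psi$ is the identity on a small ball, then $\det\mathbf G\ne0$ with positive probability. Apply Lemma 1 with $P=\det$. ∎

### B.4. Proof of Theorem 5

*Part (i).* Here $p$ is bounded and continuous. Relative to the standard normal law of $\mathbf z$, the measure $\nu$ has the bounded continuous density $p_N=\mathrm E(p\mid\mathbf z)$. The measure $\bar\nu$ has density $\bar p_N$, the Haar average of $p_N$. These two densities agree on matrices with equal columns.

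Write $\mathbf z=\bar z\mathbf 1^{\mathsf T}+\mathbf u$, where $\bar z\sim N(0,I_N/k)$ is the mean column and is independent of $\mathbf u=\mathbf z(I_k-\mathbf 1\mathbf 1^{\mathsf T}/k)$. The last factor has rank $k-1$, so by (B2) the image of $\bar\nu$ under $\mathbf u$ is zero. Thus $\mathrm E\,\bar p_N(\bar z\mathbf 1^{\mathsf T}+u)=0$ for almost every value $u$ of $\mathbf u$, and by continuity for $u=0$. This says that
$$\mathrm E\,p\big(\mathcal X^{(N)}/\sqrt k+R_1,\dots,\mathcal X^{(N)}/\sqrt k+R_k\big)=0,$$
where $\mathcal X^{(N)}=\sum_{j\le N}\xi_je_j$ and the $R_i$ are independent copies of $\mathcal X-\mathcal X^{(N)}$. Let $N\to\infty$, and use $p(\chi,\dots,\chi)=\theta(\chi)-\theta^*(\chi)$.

*Part (ii).* Let $\phi_N$ be the standard normal density on $\mathbb R^N$. The function $\delta\phi_N^k$ has integral zero, so it equals $\sum_j\partial_jV_j$ for some $V_j\in C_c^\infty(\mathbb R^N)$.

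Take $\zeta\in C_c^\infty(\mathbb R^N)$ equal to one near the supports of the $V_j$. For distinct indices $J=(j,l_2,\dots,l_k)$, the map $\Psi=(V_j,\zeta z_{l_2},\dots,\zeta z_{l_k})$ satisfies $\det D_J\Psi=\partial_jV_j$. So $\delta$ is a sum of determinants of continuous matrices of the form (B3). Now use (B4) and Lemma 1. ∎

## Appendix C: Copulas of reweighted models

Let $\mathcal G$ be the class of centred functions
$$g=\cos(t_0+t_1\xi_1+\dots+t_N\xi_N)-\mathrm E\cos(t_0+t_1\xi_1+\dots+t_N\xi_N),$$
with $N\ge1$ and $t\in\mathbb R^{N+1}$.

**Proposition 1.** *Let $\xi_1,\xi_2,\dots$ generate the Borel $\sigma$-field up to $\mu$-null sets and satisfy (F3). Suppose that*
$$C_{1+zg}=C^*_{1+zg}\quad\text{for every $g\in\mathcal G$ and all $z$ near zero.}\tag{C1}$$
*Then $C_{\mathcal X}=C^*_{\mathcal X}$ a.s.*

The proof rests on the following lemma.

**Lemma 3.** *Let $a,a^*$ be Lipschitz functions on $[0,1]$. For $z\in\mathbb R^2$ put $F_z(x)=z_0x+z_1a(x)$, and define $F^*_z$ likewise. Let $P(z;x)$ and $P^*(z;x)$ be homogeneous polynomials of degree $l+1$ in $z$, with bounded measurable coefficients, such that*
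$$\int_0^1F_z^j\,P\,dx=\int_0^1(F^*_z)^j\,P^*\,dx\quad\text{for all $z$ and all } j\ge0 .$$
*Then, on any compact subinterval of $(0,1)$ on which $a\neq a^*$ everywhere,*
$$P(z;x)=F_z'(x)\sum_{i=0}^lR_i(z)F_z(x)^{l-i}\quad\text{for almost every }x,$$
*where $R_i$ is a homogeneous polynomial of degree $i$ not depending on $x$.*

*Proof.* Define a distribution on $\mathbb R^2$ by
$$\Lambda(\Phi)=\int_0^1\{P(\partial;x)\Phi\}(x,a(x))\,dx,$$
and define $\Lambda^*$ likewise. Both have compact support. Their Laplace transforms, $\int Pe^{F_z}dx$ and $\int P^*e^{F^*_z}dx$, agree. So $\Lambda=\Lambda^*$, and this distribution is supported on the intersection of the graphs of $a$ and $a^*$.

Let $a\ne a^*$ everywhere on $[x_0,x_1]$. The distribution obtained by integrating over $[x_0,x_1]$ only agrees with $\Lambda$, hence vanishes, on the strip $(x_0,x_1)\times\mathbb R$. It is therefore supported at the two points $(x_i,a(x_i))$. It is thus a combination of derivatives of point masses of order at most $l+1$ (Hörmander, 1990 [10, Theorem 2.3.4]). The part at the first point does not depend on $x_1$. Consequently
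$$\int_{x_0}^{x_1}Pe^{F_z}dx=Q(z;x_1)e^{F_z(x_1)}-\widetilde Q(z)e^{F_z(x_0)},$$
with $Q$ and $\widetilde Q$ polynomials in $z$ of degree at most $l+1$.

This identity shows that the coefficients of $Q$ are absolutely continuous in $x_1$, and that $P=F_z'Q+\partial_xQ$ almost everywhere. Let $Q_i$ be the homogeneous part of $Q$ of degree $i$, with $Q_{-1}=0$. Since $F_z'$ is a nonzero linear form in $z$, comparing degrees gives
$$Q_{l+1}=0,\qquad P=F_z'Q_l,\qquad\partial_xQ_i=-F_z'Q_{i-1}\quad(0\le i\le l).$$
Integrating the last equations successively yields the claim. ∎

### C.1. Proof of Proposition 1

Transform each response by its unconditional distribution function. This changes none of the copulas and makes the unconditional margins uniform. Then $F_w$ is Lipschitz with $F_w'(x)=\mathrm E(w\mid Y_1=x)$, and both models have the same unconditional distribution function $K$.

For $w=z_0+z_1g$ we have
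$$\int F_w^jG_w^l\,dH_w=\int(F_w^*)^j(G_w^*)^l\,dH^*_w\quad\text{for all }z\in\mathbb R^2,\tag{C2}$$
since both sides are polynomials in $z$ that agree on an open set. In particular, (C1) holds for $|z|<1/2$.

We use two facts.

**(a)** A bounded function of $\mathcal X$ that is orthogonal to 1 and to $\mathcal G$ vanishes a.s. Hence an identity that is linear in $(H_w,H^*_w)$ and holds for $w\in\mathcal G\cup\{1\}$ also holds a.s. for $(H_{\mathcal X},H^*_{\mathcal X})$.

**(b)** For bounded $\kappa$, the quantity $\mathrm E\{\kappa(\mathcal X_1,\dots,\mathcal X_n)\prod_ig(\mathcal X_i)\}$ is real analytic in $t\in\mathbb R^{N+1}$, by (F3). Call a subset of $\mathcal G$ *thick* if, for all large $N$, its parameters contain a nonempty open subset of $\mathbb R^{N+1}$. If such a quantity vanishes on a thick set, it vanishes on $\mathcal G$.

Let
$$O_1=\{x:\mathrm P(F_{\mathcal X}(x)\ne F^*_{\mathcal X}(x))>0\},$$
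and define $O_2$ likewise from the second margins. By (a), $O_1$ is the union over $g\in\mathcal G$ of the open sets $\{F_g\ne F_g^*\}$. By continuity, every point of $O_1$ is interior to a compact interval $I'$ such that $F_g\ne F_g^*$ throughout $I'$ for a thick set of $g$.

**Step 1 – Reduction to $O_1=O_2=(0,1)$.** Almost surely $F_{\mathcal X}=F^*_{\mathcal X}$ off $O_1$ and $G_{\mathcal X}=G^*_{\mathcal X}$ off $O_2$. By (C1) and (a), also $H_{\mathcal X}=H^*_{\mathcal X}$ on $O_1^c\times O_2^c$.

Fix $y\notin O_2$, and let $w=z_0+z_1g$. Since $G_w(y)=G^*_w(y)$, the integrals $\int F_w(x)^jH_w(dx,y)$ agree in the two models. This holds first for $w$ near 1, and then for all $z$.

Lemma 3 with $l=0$ shows that $H_w(dx,y)=\kappa F_w(dx)$ on $I'$, for a thick set of $g$, with $\kappa$ independent of $z$. Taking $w=1$, we see that $K(\cdot,y)$ has a constant slope $\kappa_I(y)$ on each component $I$ of $O_1$. By (b) and (a), almost surely
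$$H_{\mathcal X}(dx,y)=\kappa_I(y)\,F_{\mathcal X}(dx)\quad\text{on }I.\tag{C3}$$
By continuity this holds for all $y\notin O_2$ at once. It holds for the starred model with the same $\kappa_I(y)$, and also with the two coordinates exchanged.

For almost every $\chi$, it follows that $C_\chi=C_\chi^*$ outside the interiors of the rectangles $F_\chi(\bar I)\times G_\chi(\bar J)$, where $I$ and $J$ run over the components of $O_1$ and $O_2$. These rectangles are the same in both models, and so are their masses $\pi(\chi)$.

Fix $I,J$ with $\mathrm E\pi>0$. Condition both models on $(Y_1,Y_2)\in I\times J$, and rescale this block affinely to the unit square. The new covariate law, $\pi\,d\mu/\mathrm E\pi$, is common to both models and satisfies (F3).

By (C3), the margins of the restriction of $H_\chi$ to the block are fixed positive multiples of $F_\chi(dx)$ and $G_\chi(dy)$. Hence the new unconditional margins are uniform, and the new sets $O_1,O_2$ equal $(0,1)$. Also, the new copulas $C_\chi$ and $C_w$ are the normalized, rescaled restrictions of the old ones to the corresponding rectangles. So (C1) persists; the change in the centring of $g$ only rescales and reparametrizes the weights. It therefore suffices to treat each block.

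**Step 2 – The copula is constant when $O_1=O_2=(0,1)$.** Let $L_0,L_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. We show that, for some $\lambda_l\in[-1,1]$,
$$\mathrm E\{L_l(Y_2)\mid Y_1\}=\lambda_lL_l(Y_1)\quad\text{for all }l,\tag{C4}$$
and that
$$C_{1+zg}=K\quad\text{for all } g\in\mathcal G,\ |z|<1/2.\tag{C5}$$
Relation (C4) makes $K$ a diagonal expansion in the sense of Lancaster (1958) [13].

By (C2), Lemma 3 applies with $P=\mathrm E\{wG_w(Y_2)^l\mid Y_1=x\}$. Let $w=1+zg$ and $(U,V)\sim C_w$. For a thick set of $g$, the function $\mathrm E(V^l\mid U=u)$ is then a polynomial of degree at most $l$ on $F_w(I')$, and its coefficient of $u^l$ does not depend on $z$.

For $z=0$, this shows that $\mathrm E(Y_2^l\mid Y_1)$ is locally, hence globally, a polynomial of degree at most $l$. So $\mathrm E\{L_j(Y_1)L_l(Y_2)\}=0$ for $j>l$, and by symmetry for $j<l$. This gives (C4).

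Write $a=F_g$ and $b=G_g$. For smooth $\phi$, put
$$\Psi_\phi(z)=\int\phi^{(l)}(u)v^l\,dC_w=\mathrm E\big[(1+zg)\,\phi^{(l)}(Y_1+za(Y_1))\,(Y_2+zb(Y_2))^l\big].$$
Suppose that $\phi$ is supported in the interior of $I'$. Integration by parts shows that $\Psi_\phi$ is constant near $z=0$ for a thick set of $g$. Each derivative $\Psi_\phi^{(n)}(0)$, $n\ge1$, is of the form in (b), so it vanishes for every $g$. A partition of unity extends this to all $\phi\in C_c^\infty(0,1)$.

It extends further to polynomials $\phi$ that vanish to order $l$ at 0 and 1. Indeed, $\Psi_\phi^{(n)}(0)$ is a sum of expectations of $\phi^{(l+i)}(Y_1)a(Y_1)^i$ times bounded factors, and $|a(x)|\le2\min(x,1-x)$. Cutting $\phi$ off smoothly within distance $\varepsilon$ of the end points changes $\phi^{(l+i)}$ by $O(\varepsilon^{-i})$ there. It therefore changes these expectations by $O(\varepsilon)$.

For such $\phi$ the function $\Psi_\phi$ is a polynomial, and hence constant. By Rodrigues' formula, every $L_j$ with $j\ge l$ equals $\phi^{(l)}$ for such a $\phi$. Thus $\int L_j(u)L_l(v)\,dC_w$ does not depend on $z$ when $j\ge l$, and by symmetry when $j\le l$. This proves (C5).

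**Step 3 – Any model satisfying (C5) has $C_{\mathcal X}=K$.** Applied to both models, this statement finishes the proof.

Compare the given model with the one in which the responses have law $K$ and are independent of $\mathcal X$. This pair satisfies (C1). The second model stays independent of $\mathcal X$ on passing to a block. By Steps 1 and 2, we may therefore assume (C4), (C5) and the following: for each $u,v\in(0,1)$, neither $F_g(u)$ nor $G_g(v)$ vanishes for all $g\in\mathcal G$.

Fix $g$, and put $a=F_g$, $b=G_g$. By (C5),
$$K(x+za(x),\,y+zb(y))=K(x,y)+zH_g(x,y),\qquad|z|<1/2 .$$
For $|z|\le1/8$, put $a_z=a\circ F_{1+zg}^{-1}$ and $b_z=b\circ G_{1+zg}^{-1}$. Then $K$ is affine along the segment
$$(u,v)+s\,(a_z(u),b_z(v)),\qquad|s|\le1/8 .$$

Suppose $a(u)\ne0$. Then $a_z(u)\neq0$, and the slope $b_z(v)/a_z(u)$ is continuous in $(z,u,v)$. If this slope is not constant in $z$, then three fixed distinct slopes occur at all points near $(u,v)$, on segments of length bounded below. The second distributional derivatives of $K$ in three pairwise independent directions then vanish near $(u,v)$. So $K$ is affine there and carries no mass.

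On the support of $K$ the slope is therefore constant in $z$. At points of differentiability, $a_z(u)=a(u)\{1-za'(u)\}+o(z)$, and similarly for $b_z$. Differentiating the slope at $z=0$ gives
$$F_g(Y_1)\,G_g(Y_2)\,\{\mathrm E(g\mid Y_1)-\mathrm E(g\mid Y_2)\}=0\quad\text{a.s.}$$

Use regular conditional laws and Fubini's theorem. For almost every value of $(Y_1,Y_2)$ and every $N$, this product vanishes for almost every $t\in\mathbb R^{N+1}$. For large $N$, the first two factors are nonzero analytic functions of $t$, and the third is continuous. Hence $\mathrm E(g\mid Y_1)=\mathrm E(g\mid Y_2)$ a.s. for every $g$. For some $g$ this centred variable is nonzero.

Let $\alpha_l$ and $\beta_l$ be its Legendre coefficients as a function of $Y_1$ and of $Y_2$. By (C4),
$$0=\sum_{l\ge1}(\alpha_l^2+\beta_l^2-2\lambda_l\alpha_l\beta_l)\ge\sum_{l\ge1}(1-|\lambda_l|)(\alpha_l^2+\beta_l^2).$$
So $|\lambda_l|=1$ for some $l\ge1$, and $|L_l(Y_1)|=|L_l(Y_2)|$ a.s.

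The function $|L_l|$ attains its maximum only at 0 and 1. Therefore $Y_2$ approaches $\{0,1\}$ as $Y_1$ approaches 1. Since $L_2(0)=L_2(1)\ne0$, relation (C4) gives $\lambda_2=1$, that is, $Y_2\in\{Y_1,1-Y_1\}$ a.s. Relation (C4) with $l=1$ then shows that $\mathrm P(Y_2=Y_1\mid Y_1)$ is a constant $m$.

If $m\in\{0,1\}$, then $C_{\mathcal X}=K$ at once. Otherwise the support of $K$ consists of the two diagonals of the square. For $w=1+zg$, the coordinatewise increasing homeomorphism $(F_w,G_w)$ maps $H_w$ to $K$, and so maps each diagonal onto itself. Thus
$$G_w(x)=F_w(x),\qquad G_w(1-x)=\mathrm Ew-F_w(x),\qquad\mathrm E[w\,\mathbb I\{Y_1=Y_2\le x\}]=mF_w(x).$$
These identities are linear in $w$, so by (a) they hold conditionally on $\mathcal X$. They state that $G_{\mathcal X}(Y_2)$ equals $F_{\mathcal X}(Y_1)$ with probability $m$ and $1-F_{\mathcal X}(Y_1)$ otherwise, independently of $(\mathcal X,Y_1)$. Hence $C_{\mathcal X}=K$. ∎
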